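# Semiparametric Reinforcement Learning with Adversarial Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in which an adaptive adversary chooses a new MDP, including its transitions, in every episode. Only the optimal advantage function stays fixed, and the learner sees only the trajectory and the total return. With one step and one state, this is the semiparametric bandit. For a class $\mathcal G$ of advantage functions that satisfies a rank-$d$ condition with an unknown factorization, we give an algorithm with regret $\tilde{\mathcal O}(\sqrt{dT\log|\mathcal G|})$, up to a scale factor and an additive term polylogarithmic in $T$. The bound does not depend on how often or how much the dynamics change, and it matches the lower bound for stationary linear bandits. The same algorithm has polylogarithmic regret under a positive action gap. We also show that invariance cannot be relaxed to invariance up to a constant factor, even in small tabular MDPs.

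## 1 Introduction

In a semiparametric bandit, arm $a_t$ yields the reward $x_{a_t}^\top\theta^\star+\nu_t$ plus noise, where the baseline $\nu_t$ is adversarial (Greenewald et al., 2017; Krishnamurthy et al., 2018). Kim, Kim and Oh (2025) showed that a suitable experimental design makes this baseline essentially free. One algorithm attains minimax regret, logarithmic gap-dependent regret and a PAC guarantee.

However, the applications behind this model, such as clinical trials and mobile health, often involve several decisions per subject. Subjects then differ in how their states evolve as well as in their baseline outcomes. The corresponding model assigns to episode $t$ its own MDP $M_t$, with optimal action values
$$Q^\star_{t,h}(s,a)=\nu_{t,h}(s)-g^\star_h(s,a).\tag{1}$$
The gap function $g^\star\ge0$ is the negative of the optimal advantage and is common to all episodes. The baselines $\nu_{t,h}$ and the transition kernels are adversarial.

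Adversarial transitions are intractable in general: even with few states, the regret can be exponential in the horizon (Tian et al., 2021). Most positive results therefore fix the transitions or charge for their changes. The usual exploration tools also fail under (1), because there is no fixed model to estimate and no fixed value to be optimistic about. This leads to two questions.

- *Do stable action effects make reinforcement learning tractable when the dynamics change in every episode?*
- *If so, can one algorithm attain both the minimax rate and logarithmic regret, as in the bandit case?*

We answer both positively. Our design is placed on hypotheses instead of arms, and the analogue of the centered feature is learned online.

### 1.1 Our Contributions

1. **Optimal-rate regret with adversarial dynamics.** Under a rank-$d$ condition, we obtain regret with leading term $\tilde{\mathcal O}(\sqrt{dT\log|\mathcal G|})$ against the optimal policy of each episode (Theorem 4). The learner does not know the factorization. For tabular or linear advantages, the condition places no restriction on the transitions. It also covers rich observations with adversarial latent dynamics.

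2. **Gap-dependent and PAC guarantees.** Without knowing the action gap, the same algorithm has regret polylogarithmic in $T$ (Theorem 5). It also has a PAC guarantee (Corollary 6).

3. **A design for an unknown subspace.** A small random set of hypotheses supports a low-variance instrument for every function in the subspace (Theorem 2). The algorithm competes with this instrument without estimating the subspace.

4. **A limit on relaxing invariance.** If the gaps may vary by any fixed factor larger than one, the regret is linear for $\exp(\Omega(\sqrt H))$ episodes, although the optimal policy never changes (Theorem 7).

These results are statistical. Our algorithms enumerate $\mathcal G$.

### 1.2 Related Work

**Semiparametric Bandits.** Besides the works above, Kim and Paik (2019) analyzed Thompson sampling, and Kim (2026) and Zierahn et al. (2026) studied best arm identification. The unstructured case is the stochastically constrained adversary of Wei and Luo (2018). All of these concern one decision per round.

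**Dynamic Treatment Regimes.** Parametrizing the gaps and treating the rest as nuisance is due to Murphy (2003) and Robins (2004). Our corrected return, and its orthogonality to the randomization, come from Robins's G-estimation. We address exploration and regret when the nuisance is adversarial.

**Changing Transitions.** Wei and Luo (2021) pay for the number or the size of changes, and Jin et al. (2023) pay for the total deviation from a fixed kernel. These quantities can be linear in $T$ here. Jin, Huang and Luo (2021) and Liu, Wei and Zhou (2026) allow adversarial rewards with fixed transitions.

The closest work is that of Liu, Wei and Zimmert (2025), whose adversary moves within one cell of a partition of the models. Their $\sqrt T$ bound for linear $Q^\star/V^\star$ therefore tolerates changing transitions, provided that $Q^\star$ and $V^\star$ stay fixed and are linear in known features. Our warm-up result (Theorem 3) extends this to changing values with an explicit algorithm. Our main results also remove the knowledge of the features and give logarithmic regret.

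**Low-Rank Structure.** For a stationary MDP, Jiang et al. (2017) and Du et al. (2021) proved sample complexities quadratic in the Bellman or bilinear rank. Some such structure is needed, since linearity of $Q^\star$ alone does not suffice (Weisz et al., 2021). Our algorithms borrow the optimistic weighting of Zhang (2022), the idea of a kernel that changes with the weights from Bubeck et al. (2017), and the variance bonus of Auer et al. (2002).

### 1.3 Notations

We write $[m]=\{1,\dots,m\}$. The symbol $\lesssim$ hides absolute constants, and $\tilde{\mathcal O}$ also hides logarithms other than $\log|\mathcal G|$. For a distribution $p$ on $\mathcal G$, $\mathbb E_p$ averages over $g\sim p$. For confidence $\delta\in(0,1)$, we set
$$L=\log(16|\mathcal G|T/\delta),\qquad \iota=\log(3T).$$

## 2 Preliminaries

### 2.1 Problem Setup

The state space $\mathcal S$ is arbitrary, the action set $\mathcal A$ is finite, and the horizon is $H$. Episode $t$ proceeds as follows.

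1. The learner chooses a distribution over deterministic Markov policies.
2. Knowing this distribution and the whole past, the adversary chooses an MDP $M_t$: its initial law, transition kernels and reward laws.
3. A policy is drawn and executed. The learner observes $\tau_t=(s_1,a_1,\dots,s_H,a_H)$ and the total return $Y_t$.

Let $\mathbb E_t$ denote expectation conditional on everything before step 3. Let $\mathbb E_t^\pi$ denote expectation under $\pi$ in $M_t$, and let $J_t^\star=\max_\pi\mathbb E_t^\pi Y$.

**Cumulative Regret.** We compete with the optimal policy of every episode:
$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=J_t^\star-\mathbb E_tY_t.$$

**Gap Functions.** A gap function is a tuple $g=(g_h)_{h\le H}$ with $\min_a g_h(s,a)=0$ for all $h,s$. Its policy $\pi_g$ plays the first action of gap zero. Its *claimed regret* on a trajectory is
$$G_g(\tau)=\sum_{h=1}^H g_h(s_h,a_h)\ge0.$$
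The gap function of $M_t$ is $g_{t,h}=V^\star_{t,h}-Q^\star_{t,h}$. The learner has a finite family $\mathcal G$ of gap functions, called hypotheses.

**Assumption 1 (Invariance and boundedness).** There is $g^\star\in\mathcal G$ such that $c_t:=\sum_h\|g_{t,h}-g_h^\star\|_\infty$ satisfies $\sum_tc_t\le C$. Moreover, $|Y_t|+G_g(\tau)\le B$ for all $t,g,\tau$. The constants $B$ and $C$ are known.

Model (1) is the case $C=0$. If returns lie in $[-1,1]$ and gaps in $[0,2]$, we may take $B=2H+1$.

Invariance leaves the kernels free. Given any kernels $P_{t,h}$ and baselines with $\nu_{t,H+1}=0$, the mean rewards $\nu_{t,h}-P_{t,h}\nu_{t,h+1}-g_h^\star$ produce (1).

**Assumption 2 (Rank).** There is a fixed subspace $\mathcal U\subset\mathbb R^{\mathcal G}$ of dimension at most $d$ that contains the constants and the functions
$$g\mapsto\mathbb E_t^{\pi_f}G_g\qquad(t\le T,\ f\in\mathcal G).$$
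The learner knows $d$ but not $\mathcal U$.

### 2.2 Examples

**Linear Advantages.** If $g_{\theta,h}(s,a)=\varphi_h(s,a)^\top\theta$ with $\theta\in\mathbb R^k$, then $d\le k+1$ for *arbitrary* dynamics. This includes tabular MDPs and linear $Q^\star/V^\star$. With $H=1$ and $\varphi(a)=(1,-x_a)$, it is the model of Kim, Kim and Oh (2025) with bounded noise.

**Rich Observations.** Suppose $Q^\star_{t,h}(s,a)$ equals $\phi_h(s,a)^\top\theta_h^\star$ plus an arbitrary function of $(t,h,s)$, with $\theta_h^\star\in\mathbb R^k$. Suppose also that the law of $s_h$ always lies in the span of $k'$ fixed unknown measures $\mu_{h,i}$. Block MDPs with fixed emissions and adversarial latent transitions have the latter property. Then $\mathbb E_t^\pi G_\theta$ is a linear combination of the coordinates of $\theta$ and the functions $\int\max_a\phi_h(s,a)^\top\theta_h\,d\mu_{h,i}(s)$. Hence $d\le(k+k')H+1$, and $\mathcal U$ is unknown.

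**Bellman Rank.** In a stationary MDP, a candidate $Q$ with $V=\max_aQ$ defines $g=V-Q$. Telescoping gives
$$\mathbb E^\pi G_g=\mathbb E V_1(s_1)-\mathbb E^\pi Y-\sum_h\mathbb E^\pi[Q_h(s_h,a_h)-r_h-V_{h+1}(s_{h+1})].$$
Thus Q-type Bellman rank $k$ implies $d\le kH+2$.

In the first two examples, we replace the parametric class by a $1/T$-net in the norm $\sum_h\|\cdot\|_\infty$. This adds $1$ to $C$. For bounded parameters and features, $\log|\mathcal G|$ is then $\tilde{\mathcal O}(k)$ and $\tilde{\mathcal O}(kH)$, respectively.

### 2.3 The Corrected Return

We call $Y+G_g(\tau)$ the *corrected return* of $g$.

**Lemma 1.** For every policy $\pi$, we have $|\mathbb E_t^\pi[Y+G_{g^\star}]-J_t^\star|\le c_t$. Moreover, $G_f=0$ on every trajectory of $\pi_f$.

*Proof.* Telescoping $V_t^\star$ along the trajectory gives $J_t^\star-\mathbb E_t^\pi Y=\mathbb E_t^\pi G_{g_t}$, which is the performance difference identity (Kakade and Langford, 2002). Also $|G_{g_t}-G_{g^\star}|\le c_t$. The second claim is the definition of $\pi_f$. ∎

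In all algorithms and upper bound proofs, we divide rewards and gaps by $B$, so that $B=1$.

## 3 Experimental Design over Hypotheses

### 3.1 The Key Quantity

Let $p$ be a distribution with support $\mathcal G'\subset\mathcal G$. A *design* is a list $f_1,\dots,f_m\in\mathcal G'$. We execute $\pi_{f_j}$ for a uniformly random $j\in[m]$. An *instrument* is a function $\kappa:\mathcal G'\times[m]\to\mathbb R$ that is centered in both arguments:
$$\sum_j\kappa(g,j)=0,\qquad \mathbb E_p\,\kappa(\cdot,j)=0.$$
We use the Hilbert norm $\|\kappa\|^2=\frac1m\sum_j\mathbb E_p\,\kappa(\cdot,j)^2$.

Give hypothesis $g$ the score $G_g+\kappa(g,j)(Y+G_g)$. If $C=0$, Lemma 1 and the first centering condition show that the expected score of $g^\star$ equals the regret, whatever the MDP. By the second condition, the $p$-average of the scores is
$$\mathbb E_p[(1+\kappa(g,j))\,G_g(\tau)].\tag{2}$$
Exponential weights keep the total score of $g^\star$ close to the total average score, at a cost governed by $\|\kappa\|^2$. We therefore need an instrument of small norm that makes (2) nearly nonpositive.

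### 3.2 Main Challenges

The right instrument depends on the unknown subspace $\mathcal U$. To learn it, we must reuse a small design for many episodes. The adversary can then choose dynamics on which the design agrees while other hypotheses claim large regret. The design must therefore work for all of $\mathcal U$ at once.

### 3.3 Proposed Design and Its Guarantee

Write $\hat{\mathbb E}u=\frac1m\sum_ju(f_j)$.

**Theorem 2 (Random design).** Draw $f_1,\dots,f_m$ independently from $p$. With probability at least $3/4$, both of the following hold.

1. There is an instrument $\kappa^\star$ with $\|\kappa^\star\|\le6\sqrt d$ such that $\mathbb E_p[\kappa^\star(\cdot,j)u]=2(u(f_j)-\hat{\mathbb E}u)$ for all $u\in\mathcal U$ and $j\in[m]$.
2. Every $u\in\mathcal U$ that is nonnegative on $\mathcal G'$ satisfies $\mathbb E_pu-2\hat{\mathbb E}u\le\frac{8d}{m}\max_{\mathcal G'}u$.

**Discussion of Theorem 2.** The function $u(g)=\mathbb E_t^{\pi_{f_j}}G_g$ vanishes at $f_j$. Hence $\kappa^\star$ reduces the mean of (2) to at most a fraction $8d/m$ of the largest expected claim. Its norm does not grow with $m$. The proof is in Appendix A.

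## 4 Warm-up: A Known Subspace

Suppose that before episode $t$ the learner is told a subspace $\mathcal U_t$ that satisfies Assumption 2 for that episode. Start from $w\equiv1$, set $\eta=\sqrt{L/(dT)}$, and repeat the following steps.

1. Let $p\propto w$. Put $K(g,f)=\sum_ie_i(g)e_i(f)$ for an orthonormal basis $(e_i)$ of $\mathcal U_t$ in $L^2(p)$.
2. Draw $f_t\sim p$ and execute $\pi_{f_t}$.
3. With $x=\eta K(g,f_t)(Y_t+G_g(\tau_t))$, multiply $w(g)$ by $1+x+x^2+4\eta^2K(g,g)$.

**Theorem 3 (Known subspace).** Under Assumption 1 with $C\le B$, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le8B\sqrt{dTL}.$$

**Discussion of Theorem 3.** Here the subspace may change in every episode. Consider tabular MDPs indexed by an observed adversarial context, with a general class mapping contexts to gap tables. The theorem applies with $d=|\mathcal S||\mathcal A|H+1$ and needs no model of how the dynamics depend on the context. The proof is in Appendix B.

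## 5 Main Algorithm with Low Regret and PAC Properties

### 5.1 Proposed Algorithm

An episode is *contested* if two policies of the design disagree at some visited state. Let $I_t$ be the indicator of this event, and define
$$b_t(\kappa)=\mathbb E_p[(1+I_t\,\kappa(g,j_t))\,G_g(\tau_t)].$$
This version of (2) is observable and affine in $\kappa$, so we minimize it by online gradient descent. We use the following parameters, whose constants are not optimized:
$$q=\lceil10^7d\iota\rceil,\quad m=dq,\quad \beta=d^2q^3+2L,\quad \gamma=6\sqrt{\frac d{m\beta}},\quad n_0=\lceil L\beta^{10}(1+C)^2\rceil.$$

**Algorithm 1: Weighting and Elimination with Learned Instruments (WELI).**

Perform one *run* for each $n=n_0,4n_0,16n_0,\dots$. A run starts with
$$\eta=\sqrt{L/(dn)},\qquad R=10^4L/\eta,\qquad w\equiv1,\qquad \mathcal G_1=\mathcal G.$$
Its phase $\ell=1,2,\dots$ has four steps.

1. **Design.** Let $p\propto w$ on $\mathcal G_\ell$. Draw $f_1,\dots,f_m$ independently from $p$. Reset the instrument to zero.

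2. **Play.** In episode $t$, draw $j_t$ uniformly and execute $\pi_{f_{j_t}}$. For $g\in\mathcal G_\ell$, record
$$x_t(g)=\eta\, I_t\,\kappa_t(g,j_t)\,(Y_t+G_g(\tau_t)).$$
Let $\nabla_t(g,j)=I_t\,(m\mathbf 1\{j=j_t\}-1)\,(G_g(\tau_t)-\mathbb E_pG_\cdot(\tau_t))$. Set $\kappa_{t+1}=\kappa_t-\gamma\nabla_t$, scaled down if needed to have norm at most $6\sqrt d$.

3. **Stop.** Let $S_\ell(g)=\sum_tG_g(\tau_t)$, where sums run over the current phase. End the phase as soon as one of these conditions holds:
   - (a) $\max_{g\in\mathcal G_\ell}S_\ell(g)\ge\beta$;
   - (b) $\sum_tb_t(\kappa_t)>100\beta/q$;
   - (c) the phase contains $\lceil\beta/\eta\rceil$ contested episodes;
   - (d) the run contains $n$ contested episodes, or $t=T$. This also ends the run.

4. **Update.** Multiply $w(g)$ by $\exp X_\ell(g)$, where
$$X_\ell(g)=\eta S_\ell(g)+\sum_t\big(x_t(g)+x_t(g)^2\big).$$
Set $\mathcal G_{\ell+1}=\{g\in\mathcal G_\ell:\sum_{i\le\ell}S_i(g)\le R\}$.

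If no hypothesis survives, the algorithm plays arbitrarily from then on.

### 5.2 Regret Analysis

Let $P=\sqrt d\,L\beta^5$, which is polynomial in $d$ and $L$.

**Theorem 4 (Regret bound of WELI).** Under Assumptions 1 and 2, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\lesssim B\sqrt{dT\log(16|\mathcal G|T/\delta)}+(B+C)P.$$

**Discussion of Theorem 4.** The bound charges nothing for changes in the transitions or baselines. Only changes in the gaps are charged, through $C$. For $k$-dimensional linear advantages, the leading term is $\tilde{\mathcal O}(Bk\sqrt T)$. Stationary linear bandits already force $\Omega(k\sqrt T)$ (Dani et al., 2008), so the dependence on the dimension and on $T$ is optimal up to logarithms. The polynomial $P$ has high degree, and we do not claim optimality in $B$.

**Theorem 5 (Gap-dependent regret bound of WELI).** Suppose in addition that, in every $M_t$, each state has a unique optimal action and all other actions have gap at least $\Delta$. On the event of Theorem 4,
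$$\mathrm{Reg}(T)\lesssim\frac{B^2d^3L\log(3T)}{\Delta}+(B+C)P.$$

**Discussion of Theorem 5.** For bounded $C$, the regret is polylogarithmic in $T$. The algorithm does not use $\Delta$. No reachability condition is needed, so the adversary may hide a region of the state space for a long time and then reveal it. Both theorems are proved in Appendix C.

### 5.3 PAC Property

**Corollary 6 (PAC bound).** Suppose in addition to Assumptions 1 and 2 that the $M_t$ are drawn independently from a population. Let $\hat\pi$ be the uniform mixture of the $T$ policy distributions used by WELI. With probability at least $1-2\delta$, its expected suboptimality on a new MDP from the population is
$$\lesssim B\sqrt{dL/T}+(B+C)P/T.$$

**Discussion of Corollary 6.** The leading term of the sample complexity is $\tilde{\mathcal O}(B^2d\log|\mathcal G|/\varepsilon^2)$, which is linear in the rank. The sampled MDP is latent, so the observed process need not be Markov.

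### 5.4 Application to Tabular MDPs

For tabular MDPs with invariant gaps and arbitrary transitions, Theorem 3 gives regret $\tilde{\mathcal O}(|\mathcal S||\mathcal A|H^2\sqrt T)$. Theorem 5 gives $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,\log T)/\Delta$.

In a multi-armed bandit, it is enough that the best arm stays the same and the gaps stay bounded below (Zimmert and Seldin, 2021). With several steps, this fails.

**Theorem 7 (Approximate invariance is not enough).** For every $\lambda>1$ there is $c>0$ such that the following holds for all sufficiently large squares $H$. For every algorithm, there is an i.i.d. sequence of MDPs such that:

1. each MDP has two actions, at most $\sqrt H/c$ states per step, and $|Y_t|\le1$;
2. one gap function $g$ satisfies $g\le g_t\le\lambda g$ for all $t$, and all $M_t$ have the same unique optimal policy;
3. $\mathbb E\,\mathrm{Reg}(T)\ge T/32$ for the given horizon $T$, provided that $T\le\exp(c\sqrt H)$.

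This holds even if the reward of every step is observed.

**Discussion of Theorem 7.** Small variations in later gaps can cancel the visible effect of earlier mistakes. Exact invariance prevents this, because the true hypothesis accounts for every later mistake. The proof is in Appendix D.

## 6 High-level Proof Sketch

Within a phase, every surviving hypothesis claims at most $\beta+1$. Since claims are nonnegative, the squared gradient norms sum to $\mathcal O(m\beta)$, however long the phase lasts. By Theorem 2, with probability at least one half,
$$\sum_tb_t(\kappa_t)\lesssim\sqrt{dm\beta}+d\beta/m\lesssim\beta/q.$$
Rule (b) discards a design for which this fails.

The rank condition is then used a second time, across phases. Each survivor has claimed at most $R$ in total, so an elliptical potential argument limits a run to $\mathcal O(d\iota R/\beta)$ phases. The total cost of learning the instruments is therefore at most $R/5$.

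Exponential weights now bound the total claim of $g^\star$ by $R/5+\mathcal O(L/\eta)$, which is less than $R$. Thus $g^\star$ is never eliminated, and its claim is the true regret up to $C$. Summing over runs gives a leading term $\sqrt{dL\sum_tI_t}$. Theorems 4 and 5 follow from two bounds on the number of contested episodes.

## 7 Conclusion

Under a rank condition, invariant action effects permit minimax and logarithmic regret even when an adversary chooses the dynamics of every episode. Two questions remain open. One is whether polynomial time is achievable, already for tabular MDPs. The other is whether the subspace may be both unknown and different in every episode.

# Appendix

Two standard tools, Lemmas 12 and 13, are stated and proved in Appendix E.

## A Proof of Theorem 2

Take an orthonormal basis in $L^2(p)$ of the restriction of $\mathcal U$ to $\mathcal G'$, with the constant $1$ as its first element. Let $z(g)$ collect the other basis functions. Then $\mathbb E_pz=0$, $\mathbb E_pzz^\top=I$ and $\mathbb E_p\|z\|^2\le d$.

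Put $\bar z=\hat{\mathbb E}z$. By Markov's inequality, with probability at least $3/4$,
$$\hat{\mathbb E}\|z\|^2\le8d\qquad\text{and}\qquad\|\bar z\|^2\le8d/m.$$

Define $\kappa^\star(g,j)=2z(g)^\top(z(f_j)-\bar z)$. It is centered in both arguments, and
$$\|\kappa^\star\|^2=4\hat{\mathbb E}\|z-\bar z\|^2\le32d.$$
Any $u\in\mathcal U$ equals $\mathbb E_pu+v^\top z$ on $\mathcal G'$, with $\|v\|^2=\mathrm{Var}_p(u)$. Hence $\mathbb E_p[\kappa^\star(\cdot,j)u]=2v^\top(z(f_j)-\bar z)$, which is the first claim.

If $u\ge0$, then $\mathrm{Var}_p(u)\le\mathbb E_pu\cdot\max u$, so
$$\mathbb E_pu-\hat{\mathbb E}u=-v^\top\bar z\le\sqrt{\mathbb E_pu\cdot\frac{8d}m\max u}\le\frac12\mathbb E_pu+\frac{4d}m\max u.$$
Rearranging gives the second claim. ∎

## B Proof of Theorem 3

If $\eta>1/4$, the bound exceeds $2T$ and is trivial. Assume $\eta\le1/4$. Let $\omega_t(g)>0$ be the multiplier in step 3. The kernel is symmetric and satisfies $\mathbb E_p[K(\cdot,f)u]=u(f)$ for $u\in\mathcal U_t$. In particular,
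$$\mathbb E_{f\sim p}K(g,f)=1,\qquad\mathbb E_{f\sim p}K(g,f)^2=K(g,g),\qquad\mathbb E_pK(g,g)\le d.$$

**Step 1: The total weight.** The function $g\mapsto\mathbb E_t^{\pi_f}[Y+G_g]$ lies in $\mathcal U_t$ and equals $\mathbb E_t^{\pi_f}Y$ at $g=f$. Therefore $\mathbb E_t\mathbb E_px=\eta\,\mathbb E_tY_t$, and
$$\mathbb E_t\mathbb E_p\omega_t\le1+\eta\,\mathbb E_tY_t+5\eta^2d.$$
By Markov's inequality for the resulting supermartingale, the final total weight $W$ satisfies, with probability at least $1-\delta/2$,
$$\log W\le\log(2|\mathcal G|/\delta)+\eta\sum_t\mathbb E_tY_t+5\eta^2dT.$$

**Step 2: The weight of $g^\star$.** Put $\sigma^2=\eta^2K(g^\star,g^\star)$, $b=4\sigma^2$ and $\mu=\eta J_t^\star$, so that $|\mu|\le1/4$. At $g=g^\star$ we have $\mathbb E_tx^2\le\sigma^2$. Lemma 1 gives $\mathbb E_tx\ge\mu-\sigma c_t$.

With $y=x/(1+b)$, we have $\omega_t\ge(1+b)(1+y+y^2)$. Also $(1+y+y^2)^{-1}\le1-y+y^2$ for all real $y$. Hence
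$$(1+b)\,\mathbb E_t\omega_t^{-1}\le1-\frac\mu{1+b}+\sigma c_t+\sigma^2\le1-\mu+\frac{5b}8+\frac{c_t^2}2\le(1+b)(1-\mu+c_t^2).$$
Since $\sum_tc_t^2\le1$, Markov's inequality gives, with probability at least $1-\delta/2$,
$$\log w(g^\star)\ge\eta\sum_tJ_t^\star-1-\log(2/\delta).$$

As $w(g^\star)\le W$, we conclude that $\mathrm{Reg}(T)\le3L/\eta+5\eta dT=8\sqrt{dTL}$. ∎

## C Proofs of Theorems 4 and 5 and Corollary 6

The parameters satisfy
$$\beta\ge\max\{q^3,2L\},\qquad\eta\le\frac{\beta^{-5}}{1+C},\qquad R\ge L\beta,\qquad 6\sqrt{dm\beta}\le\frac{6\beta}q.$$
We write $t\in\ell$ for the episodes of phase $\ell$. Let $\bar S_\ell(g)=\sum_{t\in\ell}\mathbb E_tG_g(\tau_t)$, which is a nonnegative element of $\mathcal U$.

### C.1 Analysis of One Phase

**Lemma 8 (Basic bounds).** For every phase $\ell$, episode $t\in\ell$ and $g\in\mathcal G_\ell$:

1. $|\kappa_t(g,j)|\le12\beta/q$, $\;|x_t(g)|\le\eta\beta$, and $\sum_{t\in\ell}x_t(g)^2\le2\eta\beta^3$.
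2. $\sum_{t\in\ell}b_t(\kappa_t)\le200\beta/q$.
3. $\mathbb E_t\mathbb E_px_t^2\le36\eta^2d\,\mathbb E_tI_t$.
4. $|\mathbb E_tx_t(g)|\le\eta\beta(\mathbb E_tG_g+\mathbb E_tG_{g^\star}+c_t)$. If $g^\star\in\mathcal G_\ell$, then $|\mathbb E_tx_t(g^\star)|\le\eta\beta c_t$.

*Proof.* We have $|\nabla_t(g,j)|\le m(G_g+\mathbb E_pG_\cdot)$, and all claims are below $\beta$ before the last episode of the phase. Scaling down only shrinks entries, so $|\kappa_t|\le2\gamma m\beta\le12\beta/q$. This and rule (c) give item 1. Item 2 follows from rule (b), since the last term is at most $1+12\beta/q$.

On uncontested trajectories, all $m$ policies take the same actions. Their laws of $(\tau,Y)$ therefore coincide on the event $\{I_t=0\}$. This has two consequences. First, $I_t$ is conditionally independent of $j_t$, which gives item 3. Second, for every instrument $\kappa$ and bounded function $F$,
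$$\mathbb E_t[I_t\,\kappa(g,j_t)F(\tau_t,Y_t)]=\frac1m\sum_j\kappa(g,j)\,\mathbb E_t^{\pi_{f_j}}F.\tag{3}$$

Since $\sum_j\kappa_t(g,j)=0$, identity (3) gives
$$\mathbb E_tx_t(g)=\frac\eta m\sum_j\kappa_t(g,j)\Big(\mathbb E_t^{\pi_{f_j}}[Y+G_g]-J_t^\star\Big).$$
By Lemma 1, the term in parentheses is within $c_t$ of $\mathbb E_t^{\pi_{f_j}}[G_g-G_{g^\star}]$. This proves item 4. ∎

**Lemma 9 (Learning the instrument).** Conditional on the history before a phase, condition (b) is false at the end of that phase with probability at least $1/2$.

*Proof.* Put $\rho=6\sqrt d$ and $a=\rho\sqrt{m\beta}\le6\beta/q$. Suppose the design satisfies Theorem 2. Note that $\sum_{t\in\ell}\mathbb E_pG_\cdot(\tau_t)\le\beta+1\le2\beta$.

*Gradient descent.* On the space of instruments, $b_t$ is affine with gradient $\nabla_t$, and $\|\nabla_t\|^2\le m\mathbb E_pG_\cdot(\tau_t)$. The guarantee for projected gradient descent (Zinkevich, 2003) gives
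$$\sum_{t\in\ell}\big(b_t(\kappa_t)-b_t(\kappa^\star)\big)\le\frac{\rho^2}{2\gamma}+\frac\gamma2\sum_{t\in\ell}\|\nabla_t\|^2\le\frac32a.$$

*Fluctuations.* By Cauchy–Schwarz, $b_t(\kappa^\star)^2\le(1+m\rho^2)\mathbb E_pG_\cdot(\tau_t)$. These terms sum to at most $4a^2$ on every path. The end of the phase is a bounded stopping time. By Chebyshev's inequality, with probability at least $7/8$,
$$\sum_{t\in\ell}\big(b_t(\kappa^\star)-\mathbb E_tb_t(\kappa^\star)\big)\le6a.$$

*Mean.* Let $u_{t,j}(g)=\mathbb E_t^{\pi_{f_j}}G_g$. Then $u_{t,j}\in\mathcal U$ and $u_{t,j}(f_j)=0$. By (3) and Theorem 2,
$$\sum_{t\in\ell}\mathbb E_tb_t(\kappa^\star)=\sum_{t\in\ell}\frac1m\sum_j\big(\mathbb E_pu_{t,j}-2\hat{\mathbb E}u_{t,j}\big)=\mathbb E_p\bar S_\ell-2\hat{\mathbb E}\bar S_\ell\le\frac8q\max_{\mathcal G_\ell}\bar S_\ell.$$
By Lemma 12(ii), the maximum is at most $2(\beta+1)+2L\le6\beta$ with probability at least $1-|\mathcal G|e^{-L}\ge7/8$.

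With probability at least $1-\frac14-\frac18-\frac18$, the total is therefore at most $7.5a+48\beta/q\le93\beta/q$. ∎

### C.2 The Good Event

Let $\xi_\ell(g)=\sum_{t\in\ell}(x_t(g)-\mathbb E_tx_t(g))$. Below, $p$ always denotes the distribution of the relevant phase.

**Lemma 10 (Good event).** With probability at least $1-\delta$, the following hold in every run.

- (E1) For every phase and $g\in\mathcal G_\ell$: $\;S_\ell(g)\le2\bar S_\ell(g)+L$, $\;\bar S_\ell(g)\le6\beta$, and $\sum_{i<\ell}\bar S_i(g)\le4R$.
- (E2) For every phase and $g\in\mathcal G_\ell$: $\;|\xi_\ell(g)|\le1/3$.
- (E3) The number $N$ of phases is at most $4N'+4L$, where $N'$ counts the phases that end with (b) false.
- (E4) $\sum_t\mathbb E_px_t^2\le289L$ and $\sum_\ell\mathbb E_p\xi_\ell^2\le1161L$.
- (E5) While $g^\star$ survives, all partial sums of $x_t(g^\star)+x_t(g^\star)^2$ are at least $-2L$.

Moreover, over the whole horizon,
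$$\sum_t\mathbb E_tG_{g^\star}\le2\sum_tG_{g^\star}(\tau_t)+2L,\qquad\sum_tI_t\le2\sum_t\mathbb E_tI_t+L.\tag{4}$$

*Proof.* Lemma 12(i) and (ii) give (E1) and (4), because $S_\ell(g)\le\beta+1$ and $\sum_{i<\ell}S_i(g)\le R$ for $g\in\mathcal G_\ell$.

For (E2), apply Lemma 12(iii) to $\pm6Lx_t(g)$. This gives $6L|\xi_\ell(g)|\le72L^2\eta\beta^3+L\le2L$.

For (E3), apply Lemma 12(ii) across phases, using Lemma 9. This gives $N/2\le2N'+2L$.

For (E4), Lemma 12(ii) gives $\sum_t\mathbb E_tI_t\le2n+2L\le4n$ in the run. By Lemma 8, $\sum_t\mathbb E_t\mathbb E_px_t^2\le144L$. Lemma 12(i) gives the first bound.

Next put $y_\ell=\min\{1,\mathbb E_p\xi_\ell^2\}$ and $z_\ell=\sum_{t\in\ell}\mathbb E_px_t^2\le1$. By orthogonality of martingale increments, the conditional mean of $y_\ell$ at the start of the phase is at most that of $z_\ell$. Lemma 12(i) and (ii) then give
$$\sum_\ell y_\ell\le4\sum_\ell z_\ell+5L\le1161L.$$
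By (E2), the truncation in $y_\ell$ is inactive.

For (E5), apply Lemma 12(iii) to $-x_t(g^\star)$. By Lemma 8, the conditional means sum to at most $\eta\beta C\le L$ in absolute value.

There are at most $T$ phases and $T$ runs in total. We have thus used fewer than $16|\mathcal G|T$ events, each failing with probability at most $e^{-L}$. ∎

We work on this event from now on.

### C.3 The Number of Phases

**Lemma 11.** Every run has $N\le10^4d\iota R/\beta\le L/\eta$ phases.

*Proof.* Let $\ell_1<\dots<\ell_k$ be the phases that end with (a) true, and let $g_j$ attain the maximum in phase $\ell_j$. The matrix $A_{ij}=\bar S_{\ell_i}(g_j)$ has rank at most $d$ by Assumption 2. Its entries lie in $[0,T]$.

Since $g_j$ survived all earlier phases, (E1) gives
$$A_{jj}\ge\beta/4,\qquad\sum_{i<j}A_{ij}^2\le6\beta\cdot4R.$$
Lemma 13 yields $k\log(1+\beta/(400R))\le3d\iota$, so $k\le2400\,d\iota R/\beta$.

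At most $n\eta/\beta\le R/\beta$ phases end with (c) true, and one ends with (d) true. Hence $N'\le2402\,d\iota R/\beta$. The first inequality follows from (E3) and $L\le R/\beta$. The second follows from $\beta\ge q^3$ and $R=10^4L/\eta$. ∎

### C.4 Proof of Theorem 4

**Step 1: The total weight.** Fix a run, and suppose that $g^\star\in\mathcal G_\ell$. For $i\le\ell$ and $g\in\mathcal G_i$, write
$$X_i(g)=\xi_i(g)+D_i(g)+\sum_{t\in i}x_t(g)^2,\qquad D_i(g)=\eta S_i(g)+\sum_{t\in i}\mathbb E_tx_t(g).$$
Let $C_i=\sum_{t\in i}c_t$. Lemma 8 and (E1) give $|D_i|\le\eta\beta(14\beta+C_i)$. By Lemma 11,
$$\sum_{i\le\ell}\mathbb E_pD_i^2\le392\eta^2\beta^4N+2\eta^2\beta^2C^2\le2L.$$

Each of the three parts of $X_i$ is at most $1/3$ in absolute value. Hence $|X_i|\le1$ and $X_i^2\le3\xi_i^2+3D_i^2+\sum_{t\in i}x_t^2$. By (E4),
$$\sum_{i\le\ell}\mathbb E_pX_i^2\le(3483+6+289)L=3778L.$$

Since $\mathbb E_p\kappa_t(\cdot,j_t)=0$, the return cancels from the first moment:
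$$\mathbb E_pX_i=\eta\sum_{t\in i}b_t(\kappa_t)+\sum_{t\in i}\mathbb E_px_t^2.$$
Lemmas 8 and 11 and (E4) give
$$\sum_{i\le\ell}\mathbb E_pX_i\le\eta N\frac{200\beta}q+289L\le\frac{\eta R}5+289L.$$

Let $W$ be the total weight of $\mathcal G_\ell$ just after the multiplication in phase $\ell$. Eliminations only decrease the total weight, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore
$$\log W\le\log|\mathcal G|+\eta R/5+4067L\le\eta R/5+4068L.$$

**Step 2: The true hypothesis survives.** By (E5),
$$\log W\ge\log w(g^\star)\ge\eta\sum_{i\le\ell}S_i(g^\star)-2L.$$
Thus $\sum_{i\le\ell}S_i(g^\star)\le R/5+4070L/\eta<R$, and $g^\star\in\mathcal G_{\ell+1}$. By induction, $g^\star$ survives the run, and its total claim in the run is at most $R=10^4\sqrt{dnL}$.

**Step 3: Summing over runs.** The last run has $n\le\max\{n_0,4\sum_tI_t\}$, and $R$ doubles from one run to the next. Lemma 1 gives $\mathrm{reg}_t\le\mathbb E_tG_{g^\star}+c_t$. Together with (4), this yields
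$$\mathrm{Reg}(T)\lesssim\sqrt{dL\sum_tI_t}+(1+C)P.\tag{5}$$
Using $\sum_tI_t\le T$ and restoring the scale $B$ proves the theorem. ∎

### C.5 Proof of Theorem 5

Couple the $m$ policies of the design in $M_t$ until their first disagreement. A disagreement occurs with probability $\mathbb E_tI_t$. At that state the optimal action is unique, so at least one policy incurs a gap of at least $\Delta$. By the identity in the proof of Lemma 1, the regrets of the $m$ policies sum to at least $\Delta\,\mathbb E_tI_t$. Hence
$$\mathbb E_tI_t\le m\,\mathrm{reg}_t/\Delta.$$
By (4) and (5),
$$\mathrm{Reg}(T)\lesssim\sqrt{dmL\,\mathrm{Reg}(T)/\Delta}+(1+C)P.$$
Solving gives $\mathrm{Reg}(T)\lesssim dmL/\Delta+(1+C)P$. The claim follows from $m\lesssim d^2\iota$ after restoring the scale. ∎

### C.6 Proof of Corollary 6

Conditional on the history and the policy distribution of episode $t$, the mean of $\mathrm{reg}_t\in[0,2]$ is the population suboptimality of that distribution. By Lemma 12(ii), these means sum to at most $2\,\mathrm{Reg}(T)+4L$ with probability at least $1-\delta$. Divide by $T$ and apply Theorem 4. ∎

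## D Proof of Theorem 7

Choose an integer $k\ge2$ with $(k+1)/(k-1)\le\lambda$. Write $H=n^2$ with $n\ge16k$, and split each episode into $n$ blocks of $n$ steps. Block $i$ has weight $w_i=2^{-i}/(8kn)$. Fix a secret $a^\star\in\{0,1\}^H$.

**Step 1: Construction.** The latent state is an integer $z$, initially zero. At step $h$, define the charge
$$\chi_h=\begin{cases}0,&a_h=a_h^\star,\\2k+2,&a_h\ne a_h^\star\text{ and }z\le0,\\2k-2,&a_h\ne a_h^\star\text{ and }z>0,\end{cases}$$
and update $z\leftarrow z+\chi_h-k$. Rewards are zero except possibly at the ends of blocks.

- After block $i<n$: if $|z|\le n/4$, double $z$. Otherwise pay $-w_iz$ and reset $z$ to zero.
- After block $n$: pay $-\mathrm{sign}(z)/2$ with probability $2w_n|z|$, and zero otherwise.

Every block starts with $|z|\le n/2$. After $l$ steps of a block, we take the state space to be $\{z:|z|\le n/2+2kl\}$. Thus $|z|\le3kn$, and the last payment is nonzero with probability at most $2^{-n}$.

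To obtain $M_t$, relabel the states of each step by an independent uniform permutation, drawn afresh in every episode.

Doubling $z$ compensates for halving the weight. Given the actions, the mean return is therefore
$$\sum_{i=1}^nw_i\sum_{h\in\text{block }i}(k-\chi_h),$$
which lies in $[-1/4,1/4]$. Only the last payment is random, so $|Y_t|\le1$.

The same accounting holds from any intermediate state. Hence playing $a^\star$ is uniquely optimal from every state, and $J_t^\star=(1-2^{-n})/8\ge1/16$. A wrong action in block $i$ has gap $(2k-2)w_i$ or $(2k+2)w_i$. This proves properties 1 and 2.

**Step 2: Uniform actions reveal almost nothing.** Suppose the mistakes are independent fair bits. Then $z$ has drift $+1$ when $z\le0$ and drift $-1$ when $z>0$. Its increments, and their deviations from the drift, are at most $2k$ in absolute value.

By the maximal Azuma inequality, the accumulated deviation within a block stays in $[-n/16,n/16]$, except with probability $2e^{-n/(2048k^2)}$. On this event, $z$ must cross between $\{z\le0\}$ and $\{z>0\}$, because it starts within $n/2$ of zero. Just after its last crossing, $|z|\le2k$, and from then on the drift points toward zero. The block therefore ends with $|z|\le2k+n/8\le n/4$.

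Consequently, an episode contains a nonzero reward with probability at most
$$\epsilon=2ne^{-n/(2048k^2)}+2^{-n}.$$

**Step 3: Coupling.** Draw $a^\star$ uniformly. Consider a null experiment that shows the learner independent uniform state labels and zero rewards. There the actions are independent of $a^\star$, so the mistakes within each episode are independent fair bits.

In the real experiment, the observed labels are also independent and uniform. We can therefore couple the two experiments until the first nonzero reward. By Step 2, it occurs within $T$ episodes with probability at most $T\epsilon$. Hence
$$\mathbb E\,\mathrm{Reg}(T)\ge T/16-T^2\epsilon.$$
For sufficiently small $c=c(k)>0$ and large $n$, the condition $T\le e^{cn}$ implies $T\epsilon\le1/32$. Some fixed $a^\star$ attains the resulting bound. ∎

## E Technical Lemmas

**Lemma 12.** Let $(y_t)$ be an adapted sequence with conditional means $\bar y_t$. Each of the following holds for all partial sums simultaneously, with probability at least $1-e^{-L}$.

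- (i) If $y_t\in[0,1]$, then $\sum y_t\le2\sum\bar y_t+L$.
- (ii) If $y_t\in[0,1]$, then $\sum\bar y_t\le2\sum y_t+2L$.
- (iii) If $|y_t|\le1/2$, then $\sum(y_t-\bar y_t)\le\sum y_t^2+L$.

*Proof.* On the respective ranges, $e^y\le1+2y$, $\;e^{-y}\le1-y/2$ and $e^{y-y^2}\le1+y$. So the exponentials of $\sum(y_t-2\bar y_t)$, $\;\sum(\bar y_t/2-y_t)$ and $\sum(y_t-\bar y_t-y_t^2)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 13 (Elliptical potential).** Let $A\in[-T,T]^{k\times k}$ have rank at most $d$, with $k\le T$. If $A_{jj}\ge\alpha>0$ and $\sum_{i<j}A_{ij}^2\le v$ for all $j$, then
$$k\log\Big(1+\frac{\alpha^2}{v+1}\Big)\le3d\iota.$$

*Proof.* Let $u_i^\top$ be the rows of a matrix whose orthonormal columns span the column space of $A$. Then $A_{ij}=u_i^\top y_j$ with $\|y_j\|^2\le T^3$, and $\sum_iu_iu_i^\top=I$.

Put $\Lambda_j=T^{-3}I+\sum_{i<j}u_iu_i^\top$. We have $y_j^\top\Lambda_jy_j\le v+1$, so Cauchy–Schwarz gives $u_j^\top\Lambda_j^{-1}u_j\ge\alpha^2/(v+1)$. Therefore
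$$\Big(1+\frac{\alpha^2}{v+1}\Big)^k\le\frac{\det\Lambda_{k+1}}{\det\Lambda_1}\le(1+T^3)^d.$$
Taking logarithms completes the proof. ∎
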